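# On the error exponent of variable-length codes over finite-state Markov channels without output feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

When both terminals observe the state of a Markov channel, they can agree on a random transmission time even if no output is fed back. We study the reliability function of such codes for finite irreducible channels whose transition supports do not depend on the input. We prove lower and upper bounds given by one variational expression, with different ranges for Gallager's parameter. For list decoding they meet as the list size grows, at all but countably many rates. The limit has the sphere-packing exponent and Burnashev's line as its extreme cases.

For ordinary decoding, if the state sequence alone cannot carry the full capacity, we obtain a single-letter formula on an interval of rates ending at capacity. With intersymbol interference, it is a sphere-packing exponent in which only the noise hidden from the encoder may be atypical. The slope at capacity vanishes exactly when the state sequence cannot carry the full capacity.

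## 1 Introduction

Two exact results frame the theory of error exponents for discrete memoryless channels (DMCs). Without feedback, the reliability function at high rates is the sphere-packing exponent [9, 14]. With output feedback and a variable transmission time, it is Burnashev's straight line [3]. Como, Yüksel and Tatikonda [5] extended the second result to finite-state Markov channels (FSMCs) whose state is causally known at both ends. They allow intersymbol interference (ISI), meaning that the input affects the next state, and obtain the reliability function $D(1-R/C)$.

In their model the terminals share two things: the outputs and the states. We ask what the reliability function becomes when the output feedback link is removed. Variable-length coding remains possible, since the states can determine when to stop. Under ISI the encoder can even ask for more time, by steering the state. It cannot, however, tell whether the decoder is right.

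Our answer is simplest near capacity. Assume that the channel is irreducible with $D<\infty$, that it has ISI, and that the capacity $C_S$ of the state sequence alone is less than $C$. We prove that on an interval $(R_0,C)$ the reliability function equals

$$
E^S_{sp}(R):=\sup_{\rho\ge0}\max_{\pi}\min_{V}\Big\{D(V\|P_{Y|S,X,S_+})+\rho\big[I(X;S_+,Y|S)-R\big]\Big\}. \tag{1}
$$

Here the state, input and next state $(S,X,S_+)$ keep their true stationary law under the input policy $\pi$. Only the conditional law of the output $Y$ is replaced by a test channel $V$. Thus atypical state transitions cost nothing, and no time is lost to a confirmation phase. Formula (1) follows from bounds valid at every rate (Theorem 1), which are related to each other as the random-coding and sphere-packing exponents are.

The model includes DMCs in which one component of the output is fed back and determines the stopping time. Permuter, Weissman and Goldsmith [13] studied feedback of a function of the output, and proved capacity results and a fixed-length random-coding bound. Forney's decision feedback [8] needs a return signal that depends on the whole output, which is unavailable here. For fixed-length codes with full feedback, see [11] and Zong's recent characterization [16]. We know of no earlier determination of the exponent in our setting, apart from the extreme cases of no shared observation and of a fully shared one.

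Several of our tools are borrowed. Retransmission in epochs is from Yamamoto and Itoh [15]. Interrupting data with an alarm is from Kudryashov [10], and the trade-off between rate and alarm exponent was found in [2, 12]. Our decoder is a maximum mutual information decoder [6]. The converse uses the occupation measures of [5] and a form of Augustin's subblock argument [11]. It also uses a steering argument in the manner of Blackwell [1]; a similarly regularized choice of multiplier appears in [16, Lemma 3.2]. Optimization over martingales of probability laws is familiar from games with incomplete information [4]. The main new step is a change of measure that alters the channel while preserving the exact law of the state sequence, and hence of the transmission time.

Section 2 states the problem and the results. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 derives the single-letter formulas, Section 6 treats parallel channels, and Section 7 concludes. Technical lemmas are proved in the Appendix.

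## 2 Statement of the problem and main results

### 2.1 The channel

The input, output and state sets $\mathcal X,\mathcal Y,\mathcal S$ are finite, and logarithms are natural. In state $s$, input $x$ produces next state $z$ and output $y$ with probability $P(z,y|s,x)$. The initial state has law $\mu_1$. Put $Q(z|s,x)=\sum_yP(z,y|s,x)$. For $u\in\mathcal P(\mathcal X)$, write $P(\cdot|s,u)$ and $Q(\cdot|s,u)$ for the mixtures over $x\sim u$. The channel has ISI if $Q(\cdot|s,x)$ depends on $x$ for some $s$.

**Assumption.** (a) For every map $f:\mathcal S\to\mathcal X$, the matrix $Q(z|s,f(s))$ is irreducible. (b) For every $s$, the support $\mathcal Z_s$ of $P(\cdot,\cdot|s,x)$ does not depend on $x$.

This is in force throughout. Part (a) is the ergodicity assumption of [5], and (b) is their condition for $D<\infty$. Let $\lambda$ be the least positive entry of $P$ and $b=\log(1/\lambda)$. Then $\log|\mathcal Z_s|\le b$.

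A *policy* is a map $\pi:\mathcal S\to\mathcal P(\mathcal X)$. The state chain it induces has a unique invariant law $\mu_\pi$, which is positive and continuous in $\pi$. For any cost $g(s,u)$ we write
$$g(\pi)=\sum_s\mu_\pi(s)\,g(s,\pi(s)).$$
Let $uP_s$ be the law $u(x)P(z,y|s,x)$ of a triple $(X,Z,Y)$, and let $uQ_s$ be its $(X,Z)$-marginal. Under this law define
$$c(s,u)=I(X;Z,Y),\qquad c_S(s,u)=I(X;Z),\qquad d_S(s,u)=\max_xD\big(Q(\cdot|s,u)\,\|\,Q(\cdot|s,x)\big).$$
The maxima of $c(\pi),c_S(\pi),d_S(\pi)$ are denoted by $C,C_S,D_S$. The last two are the capacity and Burnashev coefficient of the *state channel*, obtained by discarding $Y$. We assume $C>0$.

### 2.2 Coding schemes

A scheme with $M$ messages and list size $\ell$ consists of:

- an encoder $X_t=\phi_t(W,S_1^t)$, where the message $W$ is uniform and independent of $S_1$;
- a transmission time $T$ with $\{T\le t\}\in\sigma(S_1^{t+1})$ and $\mathbb ET<\infty$;
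- a decoder mapping $(S_1^{T+1},Y_1^T)$ to a list of at most $\ell$ messages.

The condition on $T$ says that both terminals know when transmission ends. The error probability $p_e$ is the probability that the list omits $W$.

Let $E_\ell(R)$ be the supremum of $\limsup(-\log p_e)/\mathbb ET$ over sequences of schemes with $\mathbb ET\to\infty$ and $\liminf(\log M)/\mathbb ET\ge R$. The ordinary reliability function is $E(R)=E_1(R)$.

### 2.3 Two cost functions

For $\rho\ge0$, $p\in\mathcal P(\mathcal X\times\mathcal S)$ and $v\in\mathcal P(\mathcal X)$, let

$$f_\rho(s,p,v)=\min_{\tilde p:\ \tilde p_{XZ}=p}\big\{D(\tilde p\,\|\,vP_s)+\rho\,D(\tilde p\,\|\,v\times\tilde p_{ZY})\big\},\tag{2}$$

where $\tilde p$ is a law of $(X,Z,Y)$. When $v=p_X$ we write $f_\rho(s,p)$; the second divergence is then $I(X;Z,Y)$. For a finitely supported law $\nu$ on $[0,\infty)$, whose mean we denote by $\bar\nu$, define

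$$e_\rho(s,u)=f_\rho(s,uQ_s),\qquad h_\nu(s,u)=\sup_v\ \min_{p:\ p_X=v,\ p_Z=Q(\cdot|s,u)}\ \sum_\rho\nu(\rho)f_\rho(s,p).\tag{3}$$

The cost $e$ applies while the state noise is typical. The cost $h$ applies when the encoder has switched from $u$ to $v$ and the noise conceals the switch. With $e^*_\rho=\max_\pi e_\rho(\pi)$, formula (1) reads $E^S_{sp}(R)=\sup_{\rho\ge0}(e^*_\rho-\rho R)$.

If $v=\tilde p_X$ and $\tilde p$ is supported on $\mathcal X\times\mathcal Z_s$, both divergences in (2) are at most $b$. Moreover,

$$\rho c_S\le e_\rho\le\rho c\le\rho b,\qquad d_S\le h_\nu\le b.\tag{4}$$

For the bounds on $h_\nu$, take $v$ to be a point mass and $\tilde p=v\times P(\cdot|s,u)$, respectively.

### 2.4 Main results

A *schedule* $\boldsymbol\pi=(\pi_t)_{0\le t<1}$ is a policy-valued step function. A *multiplier* is a random variable $\rho\ge0$ on a finite probability space, together with a right-continuous filtration $(\mathcal F_t)_{0\le t<1}$. Let $\nu_t$ be the conditional law of $\rho$ given $\mathcal F_t$. Define

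$$\Lambda_\ell(\boldsymbol\pi,\tau)=\sup_{\text{multipliers }\rho\le\ell}\mathbb E\Big[\int_0^\tau e_\rho(\pi_t)\,dt+\int_\tau^1h_{\nu_t}(\pi_t)\,dt-\rho R\Big],$$

$$\mathcal E_\ell(R)=\sup_{\boldsymbol\pi}\ \inf_{0\le\tau\le1}\Lambda_\ell(\boldsymbol\pi,\tau),\qquad\mathcal E_\infty(R)=\sup_\ell\mathcal E_\ell(R).\tag{5}$$

By (4), $\Lambda_\ell$ is $\ell b$-Lipschitz in $\tau$. The function $\mathcal E_\infty$ is nonincreasing, with values in $[0,b]$.

In (5), the schedule describes a normal transmission, and $\tau$ is the time at which the state noise turns atypical. The encoder notices this and leaves the schedule. If its departure shows in the states, both terminals start again, so an error requires the noise to conceal it. The multiplier is random because the encoder can postpone its choice of Gallager's parameter until it has seen more noise.

**Theorem 1.** *For every $R>0$ and every list size $\ell$,*
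$$\mathcal E_\ell(R)\le E_\ell(R)\le\lim_{R'\uparrow R}\mathcal E_\infty(R').$$
*In particular, $\lim_{\ell\to\infty}E_\ell(R)=\mathcal E_\infty(R)$ at every continuity point of $\mathcal E_\infty$.*

For $|\mathcal S|=1$, the functions $\mathcal E_1$ and $\mathcal E_\infty$ are the random-coding and sphere-packing exponents (Section 5). For $|\mathcal Y|=1$, the function $\mathcal E_\infty$ is Burnashev's line (Section 6).

Let $E_0(\rho,v,V)=-\log\sum_y\big(\sum_xv(x)V(y|x)^{1/(1+\rho)}\big)^{1+\rho}$ be Gallager's function.

**Theorem 2.**

1. *Suppose the channel has ISI and $C_S<C$. Put $\rho_0=\min\{1,\min_\pi d_S(\pi)/C\}$ and $R_0=e^*_{\rho_0}/\rho_0$. Then $\rho_0>0$, $R_0<C$, and $E(R)=E^S_{sp}(R)$ for $R_0<R<C$.*

2. *Suppose the channel has no ISI. Let $\mu$ be the invariant state law, let $P_{s,z}(y|x)=P(z,y|s,x)/Q(z|s)$, and put*
$$G_\rho=\sum_s\mu(s)\max_v\sum_zQ(z|s)\,E_0(\rho,v,P_{s,z}).$$
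*Then, for $0<R<C$,*
$$\max_{0\le\rho\le1}(G_\rho-\rho R)\le E(R)\le\sup_{\rho\ge0}(G_\rho-\rho R).$$
*The two bounds agree for $R>G_1$, and $G_1<C$.*

3. *If $C_S<C$, then $E(R)=o(C-R)$ as $R\uparrow C$. If $C_S=C$, then $E(R)\ge D_S(1-R/C)$ for $0<R<C$, with $D_S>0$.*

## 3 An upper bound on the error exponent

The upper bound in Theorem 1 follows from a statement about schemes that stop by a given time with non-negligible probability.

**Theorem 3.** *Fix $R>0$ and $\delta\in(0,1)$. There is an integer $k$ such that the following holds for all large $m$, with $n=km^2$. Every scheme with $M\ge\ell e^{n(R+\delta)}$ and $\mathbb P(T\le n)\ge\delta$ satisfies $p_e\ge e^{-n(\mathcal E_\infty(R)+\delta)}$.*

To deduce the upper bound, apply this at a rate $R'<R$ with $\delta$ small. Take the least $n=km^2$ exceeding $\mathbb ET/(1-\delta)$, so that Markov's inequality gives $\mathbb P(T\le n)\ge\delta$. Then $E_\ell(R)\le(\mathcal E_\infty(R')+\delta)/(1-\delta)$. Let $\delta\to0$ and $R'\uparrow R$.

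For the proof of Theorem 3, write $\mathcal E=\mathcal E_\infty(R)$. Let $1/\varepsilon$ be an integer, and set
$$\Gamma=\{0,\varepsilon,2\varepsilon,\dots,1/\varepsilon\},\qquad B=\log\frac1{\varepsilon^2\lambda}.$$
We take $\varepsilon$ small, then $k$ large, then $m\to\infty$. Constants in $O(\cdot)$ depend only on the channel, and all limits in $m$ are uniform over schemes. The first $n$ channel uses are divided into $k$ *periods*, each made of $m$ *blocks* of length $m$.

### 3.1 Test channels

A *test family* at state $s$ is a collection of channels $P_\rho(z,y|x)$, $\rho\in\Gamma$, with a common marginal $Q'(z|x)$. Their entries vanish off $\mathcal Z_s$ and are at least $\varepsilon^2\lambda$ on it. Given an input law $v$, let $q_\rho$ be the output law of $P_\rho$, and put
$$a_\rho(x,z)=\sum_yP_\rho(y|x,z)\log\frac{P_\rho(z,y|x)}{P(z,y|s,x)},\qquad i_\rho(x,z)=\sum_yP_\rho(y|x,z)\log\frac{P_\rho(z,y|x)}{q_\rho(z,y)}.$$
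All these logarithms lie in $[-B,B]$. The *score* of $(x,z)$ is the vector $\xi=(a_\rho+\rho i_\rho)_{\rho\in\Gamma}$. Its mean is taken under $v(x)Q'(z|x)$. We use two kinds of families.

**(I)** Given $(s,u)$, there is a family with input law $u$ and $Q'=Q(\cdot|s,\cdot)$ such that $\mathbb E\xi(\rho)\le e_\rho(s,u)+2\varepsilon b$ for all $\rho\in\Gamma$.

**(II)** Given $(s,u,v)$ and $\nu\in\mathcal P(\Gamma)$, there is a family with input law $v$ such that
$$\sum_xv(x)Q'(\cdot|x)=Q(\cdot|s,u),\qquad\mathbb E\langle\nu,\xi\rangle\le h_\nu(s,u)+2\varepsilon b.$$

To construct them, take the channels of the minimizers in (2) and (3). Mix in, with weight $\varepsilon^2$, the channel $P(\cdot|s,x)$ in case (I) and the constant channel $P(\cdot|s,u)$ in case (II). Use the latter channels also for inputs of probability zero. The marginal constraints are preserved. By convexity, each cost grows by at most $\varepsilon^2(1+\rho)b\le2\varepsilon b$. We fix one family for each value of the arguments.

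### 3.2 Extracting a schedule from a scheme

Different messages may use different input statistics. To account for this, we publish a short *report* after each block.

The construction is recursive. Let $\mathcal H_t$ be generated by $S_1^t$ and the reports of the blocks that ended before $t$. Let $U_t$ be the conditional law of $X_t$ given $\mathcal H_t$. Let $\xi_t$ be the score of $(X_t,S_{t+1})$ in family (I) for $(S_t,U_t)$. The report of a block is the sum of its scores, rounded to $\mathbb Z^\Gamma$.

Call the sequence of states and reports the *trace*. It determines every $U_t$ and the event $\{T\le n\}$, and

$$\mathbb P(S_{t+1}=z\,|\,\mathcal H_t)=Q(z|S_t,U_t).\tag{6}$$

**Lemma 4.** *Let $(\mathcal K_t)$ be a filtration, and let $\zeta_1,\dots,\zeta_{m^2}$ be random variables bounded in absolute value by $K$. Suppose each block sum is within $1$ of a variable that is $\mathcal K_t$-measurable for all $t$ after that block. Then*
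$$\mathbb E\Big|\sum_t\big(\zeta_t-\mathbb E[\zeta_t|\mathcal K_t]\big)\Big|\le(2K+3)m^{3/2}.$$

**Lemma 5.** *With probability tending to one, the empirical measure of $(S_t,U_t)$ in each period is within $\varepsilon^2$, in total variation norm, of a finite convex combination of measures $\sum_s\mu_\pi(s)\delta_{(s,\pi(s))}$.*

Let $e^j(\rho)$ and $h^j(\nu)$ be the averages of $e_\rho(S_t,U_t)$ and $h_\nu(S_t,U_t)$ over period $j$, for $\rho\in\Gamma$ and $\nu\in\mathcal P(\Gamma)$. These functions are bounded, and $h^j$ is $(1+1/\varepsilon)b$-Lipschitz. They therefore range over a totally bounded set that depends on neither $m$ nor the scheme.

Cover that set by finitely many cells of diameter $\varepsilon$ in the supremum norm. By the pigeonhole principle, there are a constant $p_1=p_1(\delta,\varepsilon,k)>0$ and a set $\mathcal A$ of traces with $\mathbb P(\mathcal A)\ge p_1$, on which:

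- $T\le n$;
- the conclusion of Lemma 5 holds;
- each pair $(e^j,h^j)$ lies in a fixed cell.

Choose one trace in $\mathcal A$. On $[(j-1)/k,j/k)$, time-share the policies of its $j$th convex combination. This defines a deterministic schedule $\boldsymbol\pi$. Let $\bar e^j(\rho)$ and $\bar h^j(\nu)$ be the averages of $e_\rho(\pi_t)$ and $h_\nu(\pi_t)$ over that interval. Throughout $\mathcal A$,

$$e^j\le\bar e^j+O(\varepsilon),\qquad h^j\le\bar h^j+O(\varepsilon).\tag{7}$$

Take $k\ge b/\varepsilon^2$. By (5) and the Lipschitz bound, there is $j_0\in\{0,\dots,k\}$ with

$$\Lambda_{1/\varepsilon}(\boldsymbol\pi,j_0/k)\le\mathcal E+2\varepsilon.\tag{8}$$

### 3.3 A change of measure that preserves the law of the states

We first define a potential. On $\mathcal P(\Gamma)$ put
$$\Xi_k(\nu)=-\bar\nu R,\qquad\Xi_{j-1}=\operatorname{cav}\big(\bar h^j/k+\Xi_j\big),$$
where cav is the least concave majorant. By Carathéodory's theorem, each $\Xi_j$ is upper semicontinuous and each value of cav is attained by a finite convex combination.

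Iterating these combinations expresses $\Xi_{j_0}(\nu)$ through a finite martingale of laws with mean $\nu$. Drawing $\rho$ from the last law turns this martingale into a multiplier. Hence (8) gives

$$\Big\langle\nu,\frac1k\sum_{j\le j_0}\bar e^j\Big\rangle+\Xi_{j_0}(\nu)\le\mathcal E+2\varepsilon\qquad\text{for all }\nu.\tag{9}$$

For $\varphi\in\mathbb R^\Gamma$, define
$$\Psi_j(\varphi)=\max_\nu\big\{\langle\nu,\varphi\rangle+\Xi_j(\nu)-\varepsilon|\nu|_2^2\big\},$$
and let $\nu$ be the maximizer. By strong concavity, the expression in braces at any $\nu'$ is at most $\Psi_j(\varphi)-\varepsilon|\nu'-\nu|_2^2$. Also $\Psi_j(\varphi)+\bar h^j(\nu)/k\le\Psi_{j-1}(\varphi)$. Consequently, for every $\Delta\in\mathbb R^\Gamma$,

$$\Psi_j(\varphi+\Delta)\le\Psi_{j-1}(\varphi)+\langle\nu,\Delta\rangle-\frac{\bar h^j(\nu)}k+\frac{|\Delta|_2^2}{4\varepsilon}.\tag{10}$$

We now define a law $\mathbb P'$ for the message, states and reports, using the same encoder. Through period $j_0$ it agrees with $\mathbb P$, and those reports are called *genuine*. Each later block will have a genuine report and a *dummy* report. For these blocks only the dummy report enters the trace, and $U_t$ remains the same function of the trace as before.

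Let $\mathcal K_t$ be generated by $S_1^t$ and all earlier reports. Let $\varphi_j$ be $1/n$ times the sum of the genuine reports through period $j$. In period $j>j_0$ proceed as follows.

1. Let $\nu^j$ be the maximizer in $\Psi_j(\varphi_{j-1})$.
2. At time $t$, let $v_t$ be the $\mathbb P'$-law of $X_t$ given $\mathcal K_t$. Take family (II) for $(S_t,U_t,v_t)$ and $\nu^j$. Draw $S_{t+1}$ from its marginal $Q'(\cdot|X_t)$, and let $\xi_t$ be the resulting score.
3. After each block, publish the rounded sum of its scores as the genuine report. Draw the dummy report from the $\mathbb P$-law of the next report given the preceding trace.

By (II), the law of $S_{t+1}$ given $\mathcal K_t$ is $Q(\cdot|S_t,U_t)$, exactly as in (6). By induction, **the trace has the same law under $\mathbb P'$ as under $\mathbb P$**. In particular, $\mathbb P'(\mathcal A)\ge p_1$.

Apply Lemma 4 under $\mathbb P'$ to every period and every coordinate of the scores, and use (I), (II) and (7). On $\mathcal A$, outside an event of vanishing probability,
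$$\varphi_{j_0}\le\frac1k\sum_{j\le j_0}\bar e^j+O(\varepsilon),\qquad\langle\nu^j,\varphi_j-\varphi_{j-1}\rangle\le\frac{\bar h^j(\nu^j)+O(\varepsilon)}k\quad(j>j_0).$$
The first inequality and (9) give $\Psi_{j_0}(\varphi_{j_0})\le\mathcal E+O(\varepsilon)$.

Now sum (10) over $j>j_0$. Since $k|\varphi_j-\varphi_{j-1}|_2$ is bounded independently of $k$ and $m$, the quadratic terms total at most $\varepsilon$ for large $k$. Thus $\Psi_k(\varphi_k)\le\mathcal E+O(\varepsilon)$.

Let $A_\rho$ and $I_\rho$ be the averages of $a_\rho(X_t,S_{t+1})$ and $i_\rho(X_t,S_{t+1})$ over $t\le n$, each computed in the family used at time $t$. Evaluating the maximum defining $\Psi_k$ at point masses, we find that with $\mathbb P'$-probability at least $p_1/2$,

$$T\le n\quad\text{and}\quad A_\rho+\rho I_\rho\le\mathcal E+O(\varepsilon)+\rho R\quad\text{for all }\rho\in\Gamma.\tag{11}$$

### 3.4 Proof of Theorem 3

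It remains to generate the outputs. The encoder never sees them, so their law can be chosen last.

**Lemma 6.** *Let $a\ge0$, and let $A_\rho,I_\rho\in[-B,B]$ satisfy $A_\rho+\rho I_\rho\le a+\rho R$ on $\Gamma$. Then some $\theta\in\mathcal P(\Gamma)$ satisfies $\langle\theta,A\rangle\le a+\varepsilon B$ and $\langle\theta,I\rangle\le R+\varepsilon(a+B)$.*

Apply this to (11), round $\theta$ to a finite $\varepsilon$-net, and use the pigeonhole principle again. Since $\varepsilon B\to0$, for small $\varepsilon$ we obtain a deterministic $\theta$ such that
$$T\le n,\qquad\langle\theta,A\rangle\le\mathcal E+\delta/4,\qquad\langle\theta,I\rangle\le R+\delta/4$$
hold together with probability bounded away from zero.

For the family used at time $t$, put $P_t=\sum_\rho\theta(\rho)P_\rho$ and $q_t=\sum_\rho\theta(\rho)q_\rho$. Given the message, states and reports, draw the $Y_t$ independently from $P_t(\cdot|X_t,S_{t+1})$.

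By the log-sum inequality, the conditional means of $\log(P_t/P)$ and $\log(P_t/q_t)$ are at most $\sum_\rho\theta(\rho)a_\rho$ and $\sum_\rho\theta(\rho)i_\rho$. Both variables are bounded by $B$. Chebyshev's inequality therefore gives an event $\Omega$, of probability at least a constant $p_2>0$, on which $T\le n$ and

$$\prod_tP_t(S_{t+1},Y_t|X_t)\le\min\Big\{e^{n(\mathcal E+\delta/2)}\prod_tP(S_{t+1},Y_t|S_t,X_t),\ \ e^{n(R+\delta/2)}\prod_tq_t(S_{t+1},Y_t)\Big\}.\tag{12}$$

The $\mathbb P'$-probability of a message, state sequence, output sequence and report sequence is $M^{-1}\mu_1(s_1)\,\kappa\prod_tP_t$. Here $\kappa$ is the product of the kernels generating the reports. For a fixed message and state sequence, its sum over the reports is at most $1$. The first bound in (12) thus gives
$$\mathbb P'(\Omega\cap\{\text{error}\})\le e^{n(\mathcal E+\delta/2)}p_e.$$

Each $q_t$ is determined by $S_1^t$ and the reports. For fixed reports, $\mu_1(s_1)\prod_tq_t$ therefore sums to at most $1$ over states and outputs. There are $km$ blocks, each with polynomially many possible reports, hence $e^{o(n)}$ report sequences. The second bound in (12) gives
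$$\mathbb P'(\Omega\cap\{\text{no error}\})\le\frac\ell M\,e^{n(R+\delta/2)+o(n)}\longrightarrow0.$$
So $p_e\ge\frac12p_2\,e^{-n(\mathcal E+\delta/2)}$ for large $m$. ∎

## 4 A coding scheme

This section proves the lower bound in Theorem 1. The next lemma allows us to use independent code letters.

**Lemma 7.** *With $v$ ranging over laws of full support,*
$$h_\nu(s,u)=\sup_v\ \min_{p:\ p_Z=Q(\cdot|s,u)}\ \sum_\rho\nu(\rho)f_\rho(s,p,v).$$

Fix $L<\mathcal E_\ell(R)$, $\varepsilon>0$ and an integer $k\ge\ell b/\varepsilon$. Choose a schedule with $\Lambda_\ell(\boldsymbol\pi,\tau)>L$ for all $\tau$. For each *checkpoint* $\tau\in\{1/k,2/k,\dots,1\}$, choose a multiplier whose value exceeds $L$.

Partition $[0,1)$ into finitely many intervals of lengths $\beta_j$, with every checkpoint an endpoint. Do this so that the schedule and all the chosen filtrations are constant on each interval, and call the schedule's value $\pi_j$. For each conditional law $\nu$ occurring on interval $j$, choose a policy $v_{j,\nu}$ that attains the supremum in Lemma 7 within $\varepsilon/2$ at every $(s,\pi_j(s))$. Let $\mathcal V$ be the finite set of all policies $\pi_j$ and $v_{j,\nu}$.

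Transmission proceeds in epochs, whose $j$th period has length $n_j=\lceil\beta_jn\rceil$. There are $M=\lfloor e^{nR}\rfloor$ messages. For every message, time, state $s$ and $v\in\mathcal V$, draw an independent letter with law $v(s)$. To *play* $v$ is to send the corresponding letters of the true message.

**Stopping rule.** Let $\hat p_j$ be the type of $(S_t,X_t,S_{t+1})$ in period $j$. The period is *regular* if $\hat p_j$ is within $\eta$, in total variation, of $\mu_{\pi_j}(s)\pi_j(x|s)Q(z|s,x)$. It is *accepted* if the $(s,z)$-marginals of these two laws are within $\eta$. Regular periods are accepted. The encoder can check regularity, and both terminals can check acceptance. Transmission stops after the first epoch in which every period is accepted.

If $v$ is played in period $j$, define the *credit*
$$\psi_j(\rho)=\beta_j\sum_s\hat p_j(s)\,f_\rho\big(s,\hat p_j(\cdot|s),v(s)\big)\ge0.$$
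It is lower semicontinuous in $\hat p_j$. Only finitely many $\rho$ and $\nu$ occur, so by compactness we can fix $\eta>0$ such that

$$\psi_j(\rho)\ge\beta_j\big(e_\rho(\pi_j)-\varepsilon\big)\quad\text{if }\pi_j\text{ is played and the period is regular,}\tag{13}$$

$$\langle\nu,\psi_j\rangle\ge\beta_j\big(h_\nu(\pi_j)-\varepsilon\big)\quad\text{if }v_{j,\nu}\text{ is played and the period is accepted.}\tag{14}$$

**Encoder.** In each epoch, the encoder follows the schedule until the first checkpoint $\tau$ at which some completed period is irregular. If there is none, put $\tau=1$. Let $\psi$ denote the credit accumulated so far in the epoch.

From $\tau$ on, the encoder uses the multiplier chosen for $\tau$. At the start $t$ of each remaining interval $j$, it selects an atom $\omega$ of $\mathcal F_t$, inside the previously selected atom, that maximizes

$$\mathbb E\Big[\psi(\rho)+\int_t^1h_{\nu_{t'}}(\pi_{t'})\,dt'-\rho R\ \Big|\ \omega\Big].\tag{15}$$

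The expectation is over the multiplier's probability space only. The encoder then plays $v_{j,\nu}$, where $\nu$ is the law of $\rho$ given $\omega$.

All periods before $\tau-1/k$ are regular. By (13) and (4), the unconditional version of (15) at time $\tau$ is at least $L-2\varepsilon$. Selecting the best atom never decreases (15). By (14), an accepted period decreases it by at most $\beta_j\varepsilon$. Hence, at the end of an accepted epoch,

$$\psi(\rho)-\rho R\ge L-3\varepsilon\quad\text{for some }\rho\in[0,\ell].\tag{16}$$

**Decoder.** A *route* is a choice of $v_j\in\mathcal V$ for each period. Given a message and a route, the decoder reconstructs the inputs of the last epoch from the states. It forms the types $\tilde p_j$ of $(S_t,X_t,S_{t+1},Y_t)$ and computes the metric
$$\sum_jn_j\sum_s\tilde p_j(s)\,D\big(\tilde p_j(\cdot|s)\,\big\|\,v_j(s)\times\tilde p_{j,ZY}(\cdot|s)\big).$$
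The metric of a message is the maximum over routes. The decoder lists the $\ell$ messages of largest metric.

**Proposition 8.** *For some choice of the code letters, $\mathbb ET=n+o(n)$ and $p_e\le e^{-n(L-3\varepsilon)+o(n)}$.*

*Proof.* Average over the letters, and consider one epoch with an arbitrary initial state. Under the schedule, the ergodic theorem makes all periods regular with probability tending to one. So the epoch is accepted with probability tending to one.

The number of routes is fixed, and the number of type sequences is polynomial in $n$. Condition on the true message's letters, the states and the outputs. For a wrong message and a fixed route, a type sequence with metric $a$ has probability at most $e^{-a}$. A wrong message therefore reaches metric $a$ with probability at most $Ne^{-a}$, where $N$ is polynomial in $n$.

The wrong messages are independent. If the true message has metric $a$ along its actual route, the conditional error probability is thus at most
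$$\min\{1,(MNe^{-a})^\ell\}\le(MNe^{-a})^\rho\qquad\text{for every }\rho\in[0,\ell].$$

The true type sequence $(\tilde p_j)$ determines the route and whether the epoch is accepted. Its probability is at most
$$\exp\Big(-\sum_jn_j\sum_s\tilde p_j(s)\,D\big(\tilde p_j(\cdot|s)\,\|\,v_j(s)P_s\big)\Big),$$
by comparison with the chain whose kernel in period $j$ is $\tilde p_j(\cdot|s)$. By (2), the product of the last two bounds is at most $N^\ell e^{-n(\psi(\rho)-\rho R)}$. Choose $\rho$ by (16) and sum over the accepted type sequences. The probability of acceptance with an error is at most $e^{-n(L-3\varepsilon)+o(n)}$.

Each epoch uses fresh letters, so these bounds hold conditionally on earlier epochs. The mean number of additional epochs is therefore $o(1)$, and the mean of $p_e$ is at most $e^{-n(L-3\varepsilon)+o(n)}$. By Markov's inequality, some choice of letters keeps both quantities within three times their means. ∎

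Letting $\varepsilon\to0$ and $L\uparrow\mathcal E_\ell(R)$ completes the proof of Theorem 1.

## 5 Single-letter formulas

For a constant multiplier, $h$ has a closed form. Put
$$F_\rho(z|s,v)=\sum_y\Big(\sum_xv(x)P(z,y|s,x)^{\frac1{1+\rho}}\Big)^{1+\rho},$$
$$g_\rho(s,u,v)=\sum_zQ(z|s,u)\log\frac{Q(z|s,u)}{F_\rho(z|s,v)},\qquad g_\rho(s,u)=\max_vg_\rho(s,u,v).$$

**Lemma 9.** *We have $h_{\delta_\rho}=g_\rho$, $\ h_\nu\le g_{\bar\nu}$, and $e_\rho(s,u)\ge g_\rho(s,u,u)$.*

*Proof.* The objective in (2) equals
$$\mathbb E_{\tilde p}\log\frac{\tilde p(Z,Y)\,\tilde p(X|Z,Y)^{1+\rho}}{v(X)^{1+\rho}P(Z,Y|s,X)}.$$
Fix $\tilde p_Z=Q(\cdot|s,u)$. Minimizing over $\tilde p(x|z,y)$ and then over $\tilde p(y|z)$, by the log-sum inequality, gives $g_\rho(s,u,v)$. This proves the third claim and, with Lemma 7, the first. The second follows because $f_\rho$ is concave in $\rho$. ∎

*Proof of Theorem 2.* We first show that

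$$C_S<C\ \Longrightarrow\ e^*_\rho<\rho C\quad\text{for all }\rho>0.\tag{17}$$

Let $\pi$ attain $e^*_\rho$. If $c(\pi)=c_S(\pi)$, then (4) gives $e^*_\rho\le\rho C_S$. Otherwise $I(X;Y|Z)>0$ at some state. At that state, mix the law of $Y$ given $(X,Z)$ with the law of $Y$ given $Z$, giving the latter weight $\gamma$. By Assumption (b), the divergence incurred is $O(\gamma^2)$. By convexity, the mutual information falls by at least $\gamma I(X;Y|Z)$. So $e_\rho(\pi)<\rho c(\pi)$, which proves (17).

Each $e_\rho(\pi)$ is concave in $\rho$ and vanishes at $0$, so $e^*_\rho/\rho$ is nonincreasing. For $R>e^*_\rho/\rho$, the supremum in (1) is therefore attained in $[0,\rho]$ and is continuous in $R$. Taking $\tau=1$ in (5) gives $\mathcal E_\infty\le E^S_{sp}$. By Theorem 1,

$$E(R)\le E^S_{sp}(R)\le\rho\,(C-R)\qquad\text{for }e^*_\rho/\rho<R<C.\tag{18}$$

*Part 1.* Under ISI, some state has $d_S(s,u)>0$ for all $u$. Hence $\rho_0>0$ by compactness, and $R_0<C$ by (17). For $R>R_0$, let $\rho\le\rho_0$ and $\pi$ attain (1). By (4),
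$$h_{\delta_\rho}(\pi)\ge d_S(\pi)\ge\rho C\ge e_\rho(\pi).$$
The constant schedule $\pi$ and constant multiplier $\rho$ give $\mathcal E_1(R)\ge E^S_{sp}(R)$. This matches (18).

*Part 2.* Without ISI, $F_\rho(z|s,v)=Q(z|s)e^{-E_0(\rho,v,P_{s,z})}$, so $g_\rho(\pi)=G_\rho$ for every $\pi$. Take $\tau=0$ in (5), and use $\mathbb E\rho=\mathbb E\bar\nu_t$ and Lemma 9. This gives $\mathcal E_\infty(R)\le\sup_\rho(G_\rho-\rho R)$. The right side is finite and convex for $R>0$, hence continuous.

For the lower bound, let $\pi(s)$ be the maximizing $v$ in $G_\rho$. Lemma 9 gives $e_\rho(\pi)\ge G_\rho=h_{\delta_\rho}(\pi)$, so $\mathcal E_\ell(R)\ge G_\rho-\rho R$ for $\rho\le\ell$. Finally, $G_\rho/\rho$ is nonincreasing, so the bounds agree for $R>G_1$. Since $C_S=0$, (17) gives $G_1\le e^*_1<C$.

*Part 3.* The first claim follows from (17) and (18), as $\rho>0$ is arbitrary. For the second, discard $Y$. The state channel has complete feedback, and [5, Theorem 1] gives it the reliability function $D_S(1-R/C_S)$. Here $D_S>0$ because $C_S>0$. ∎

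## 6 An example: parallel channels

Let $x=(x_1,x_2)$ and
$$P(z,y|s,x)=Q(z|s,x_1)\,V(y|x_2),$$
where $Q$ has ISI. Assume that $V$ has positive entries and that the uniform input maximizes $E_0(\rho,\cdot,V)$ for every $\rho$, as it does for symmetric channels. When $Q$ does not depend on $s$, this is a pair of DMCs of which only the first has feedback.

Write $E_0(\rho)$ for the maximum, $E^V_{sp}$ for the sphere-packing exponent of $V$, and $R_{cr}=E_0'(1)$ for its critical rate. For real $r$, put
$$K_\ell(r)=\max_{0\le\rho\le\ell}\big(E_0(\rho)-\rho r\big).$$
Give the plane the norm whose unit ball is the convex hull of the points $(\pm c_S(\pi),\pm d_S(\pi))$. This ball is the Markov analogue of the rate–alarm region of [2, 12]. The exponent is found by moving a unit distance along the graph of $K_\ell$.

**Proposition 10.** *Define $r_\ell<R$ by $\int_{r_\ell}^R\|(1,K_\ell'(r))\|\,dr=1$. Then $\mathcal E_\ell(R)=K_\ell(r_\ell)$. If $r_1>R_{cr}$, then $E(R)=E^V_{sp}(r_1)$.*

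*Proof.* For a suitable law $v_z$ of $x_2$,
$$F_\rho(z|s,v)=\Big(\sum_{x_1}v(x_1)Q(z|s,x_1)^{\frac1{1+\rho}}\Big)^{1+\rho}e^{-E_0(\rho,v_z,V)}.$$
Jensen's inequality gives $g_\rho=d_S+E_0(\rho)$, attained with $x_1$ deterministic and $x_2$ uniform.

Next, condition on $Z$ and apply Lemma 9 to a one-state channel. This gives $e_\rho\le\rho c_S+E_0(\rho)$, with equality when $x_2$ is uniform and independent of $x_1$. Since $E_0$ is concave, constant multipliers are optimal, and

$$\mathcal E_\ell(R)=\sup_{\boldsymbol\pi}\inf_\tau\Big[K_\ell\Big(R-\int_0^\tau c_S(\pi_t)\,dt\Big)+\int_\tau^1d_S(\pi_t)\,dt\Big].\tag{19}$$

Suppose a schedule has value $a>K_\ell(R)$ in (19), and let $K_\ell(r)=a$. The curve
$$\tau\mapsto\Big(R-\int_0^\tau c_S(\pi_t)\,dt,\ \ a-\int_\tau^1d_S(\pi_t)\,dt\Big)$$
has length at most $1$, moves up and to the left, and never passes above the graph of $K_\ell$. Projecting it coordinatewise onto $[r,R]\times[K_\ell(R),a]$ preserves these properties. The projected curve joins $(R,K_\ell(R))$ to $(r,a)$.

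In a normed plane, a closed curve surrounding a convex set is at least as long as its boundary. Close both the curve and the arc of the graph with their common chord. It follows that the arc over $[r,R]$ has length at most $1$, so $a\le K_\ell(r_\ell)$.

Conversely, inscribe a fine polygon in the arc from $R$ to $r_\ell$. An edge of length $\beta$ is dominated, in the absolute values of its coordinates, by $\beta$ times a convex combination of points $(c_S(\pi),d_S(\pi))$. Time-share those policies for a duration $\beta$, edge after edge, and fill any remaining time arbitrarily. The bracket in (19) is at least $K_\ell(r_\ell)$ at every vertex and after the last one. It is Lipschitz in $\tau$, so refining the polygon proves the first claim.

If $r_1>R_{cr}$, every $K_\ell$ equals $E^V_{sp}$ on a neighbourhood of $[r_1,R]$. Then $\mathcal E_1=\mathcal E_\infty$ near $R$, this function is continuous there, and Theorem 1 applies. ∎

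If $|\mathcal Y|=1$, then $K_\ell(r)=\ell\max\{-r,0\}$. For $R<C_S$ we get $\mathcal E_\ell(R)=\ell(1-R/C_S)/\|(1,\ell)\|$, which tends to $D_S(1-R/C_S)$. This is the line of [5].

Now let $V$ have positive capacity. Let $d^*$ be the largest $d_S(\pi)$ among policies achieving $C_S$. For $\rho\ge0$ we have $\|(1,\rho)\|\ge1/C_S$, with equality exactly when $\rho\le d^*/C_S$. Two memoryless state channels show the two possible behaviours.

**Binary symmetric state channel.** With crossover probability $(1-\alpha)/2$, $0<\alpha<1$,
$$d^*=\sum_{i\ge1}\frac{\alpha^{2i}}{2i}\ \ge\ \sum_{i\ge1}\frac{\alpha^{2i}}{2i(2i-1)}=C_S.$$
Hence $r_1=R-C_S$, and
$$E(R)=E^V_{sp}(R-C_S)\qquad\text{for }C_S+R_{cr}<R<C.$$
On this range, the noisy channel with feedback is worth exactly as much as a noiseless link of the same capacity.

**Large alphabet.** Let the state channel be $q$-ary symmetric, with probability $1/2$ of a correct symbol. Then $d^*\le\log2<C_S$ for large $q$. For $R$ slightly above $C_S+R_{cr}$ we get $r_1>R-C_S$, so
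$$E(R)=E^V_{sp}(r_1)<E^V_{sp}(R-C_S)=E^S_{sp}(R).$$
Thus (1) can fail even where its maximizing $\rho$ is below $1$, because the alarm is too weak. Theorem 1 still gives the exact exponent there.

## 7 Conclusions

For irreducible FSMCs with input-independent supports, we have characterized the variable-length exponent without output feedback in two regimes. The first is the limit of large lists, at all but countably many rates. The second is ordinary decoding near capacity, when $C_S<C$. Burnashev's nonzero slope survives the loss of output feedback exactly when $C_S=C$.

We do not determine $E(R)$ at all rates. That problem contains the reliability of a DMC below its critical rate, and the case $|\mathcal Y|=1$ shows that $\mathcal E_1$ need not be tight. We also leave open whether constant multipliers always suffice in (5), and what happens when the supports depend on the input.

## Appendix: Proofs for Sections 3 and 4

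**Proof of Lemma 4.** For block $i$, let $Z_i$ be the measurable approximation to its sum, minus the block sum of $\mathbb E[\zeta_t|\mathcal K_t]$. Then $|Z_i|\le2Km+1$, and $Z_i$ is measurable at the start of the next block. By the tower property, its conditional mean at the start of block $i$ lies in $[-1,1]$. Orthogonality of martingale differences gives $\mathbb E|\sum_iZ_i|\le m+\sqrt m\,(2Km+1)$. The approximation errors add at most $m$. ∎

**Proof of Lemma 5.** By (6), the period average of $\mathbf 1\{S_{t+1}=z\}-Q(z|S_t,U_t)$ has second moment at most $m^{-2}$. Let $\hat\mu$ be the empirical state law. Let $\bar\pi(s)$ be the average of $U_t$ over the visits to $s$, using an arbitrary control at unvisited states.

The invariance defect of $\hat\mu$ for the chain induced by $\bar\pi$ then tends to zero in probability. By compactness and uniqueness of invariant laws, so does $\|\hat\mu-\mu_{\bar\pi}\|$.

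Replace the state marginal of the empirical measure by $\mu_{\bar\pi}$. The result is the occupation measure of a stationary randomized policy in a decision process with finitely many states and controls. When every stationary policy is irreducible, such a measure is a convex combination of the occupation measures of deterministic stationary policies [7]; see also [5, Section 4.2]. ∎

**Proof of Lemma 6.** If $I_0\le R$, take $\theta=\delta_0$. If $I_\rho>R$ for all $\rho$, take $\theta=\delta_{1/\varepsilon}$. Otherwise there are neighbours $\rho$ and $\rho+\varepsilon$ with $I_\rho>R\ge I_{\rho+\varepsilon}$. Choose $\theta$ on these two points so that $\langle\theta,I\rangle=R$. Then $\sigma:=\theta(\rho)(I_\rho-R)\le B$, and
$$\langle\theta,A\rangle\le a-\rho\sigma+(\rho+\varepsilon)\sigma\le a+\varepsilon B.\qquad∎$$

**Proof of Lemma 7.** Let $\chi(w)$ be the minimum in (3) with $p_X=w$, and put $\sigma=1+\bar\nu$. Since $f_\rho(s,p,v)=f_\rho(s,p)+(1+\rho)D(p_X\|v)$, the right side of the claim is
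$$\sup_v\min_w\big[\chi(w)+\sigma D(w\|v)\big].$$
Taking $w=v$ shows that this is at most $\sup\chi=h_\nu(s,u)$.

For the reverse inequality, take $v=\tilde p_X$ in (2) and subtract $(1+\rho)H(X)$ from the objective. What remains is
$$-H(X,Z,Y)-\rho H(X|Z,Y)-\mathbb E\log P(Z,Y|s,X),$$
which is convex and continuous for $\tilde p$ supported on $\mathcal X\times\mathcal Z_s$. Hence $\chi(w)-\sigma H(w)$ is convex and lower semicontinuous.

Given $w_0$ and $\varepsilon>0$, this function has a linear minorant $\langle a,w\rangle$ on the simplex that is within $\varepsilon$ of it at $w_0$. Put $v(x)=e^{a(x)/\sigma}/N$, where $N$ normalizes. Then $\langle a,w\rangle+\sigma H(w)=\sigma\log N-\sigma D(w\|v)$. So, for every $w$,
$$\chi(w)+\sigma D(w\|v)\ge\sigma\log N\ge\langle a,w_0\rangle+\sigma H(w_0)\ge\chi(w_0)-\varepsilon.\qquad∎$$
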